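# Stochastic Covering by Greedy Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goemans and Vondrák proved that Stochastic Covering with item multiplicity, in dimension $d\ge2$, has a polynomial-time non-adaptive policy whose expected cost is within a factor $12\ln d$ of the adaptive optimum. Their proof rounds a linear program, applies a Chernoff bound and then derandomizes. We give a short direct proof by a deterministic greedy rule. It also shows that the worst-case adaptivity gap with multiplicity is $(1+o(1))\ln d$. For Stochastic Set Cover without multiplicity, we obtain their bound $d^2$ by sorting the items. A separate argument improves this bound to $14d$, which confirms their conjecture that the gap is $\Theta(d)$.

## 1 Introduction

In a stochastic covering problem we buy items until a fixed demand is met. Each item has a known price and a random size, which is revealed only after the purchase. An adaptive policy may react to the sizes it has seen, while a non-adaptive policy follows a list written in advance. Goemans and Vondrák [6] introduced this model and asked how much the second kind of policy loses.

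Their main theorem is that the loss is logarithmic in the dimension when items may be used repeatedly. Our purpose is to prove this theorem, including its running time, with a single potential function.

### 1.1 Definitions

There are $n$ items. Item $i$ has a value (its cost) $v_i\ge0$ and a random size $S(i)\in\mathbb R_+^d$. Sizes of different items are independent. A collection of items *covers* component $j$ if their sizes sum to at least 1 in that component. It is *feasible* if it covers all $d$ components, and otherwise it *fails*. *Stochastic Set Cover* is the case of 0/1 sizes.

In the problem *with multiplicity*, each item has an unlimited supply of independent copies, and we assume that each component has an item whose size there is not almost surely zero. Without multiplicity, we assume that the set of all items is feasible with probability 1.

**Definition 1.** A policy inserts items one at a time until they are feasible, which must happen with probability 1, and pays their total value. It is *non-adaptive* if the order of insertion is fixed beforehand. $ADAPT$ and $NONADAPT$ are the optimal expected costs of general and of non-adaptive policies. The *adaptivity gap* is $NONADAPT/ADAPT$.

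**Definition 2.** The *truncated size* of item $i$ has components $\tilde S_j(i)=\min\{S_j(i),1\}$. Its mean is denoted by $\mu(i)$.

Like the algorithms of [6], our deterministic algorithms read only the numbers $v_i$ and $\mu_j(i)$, which we take to be rational.

### 1.2 Our results

With multiplicity, we find in deterministic polynomial time a non-adaptive policy of expected cost at most $9\ln d\cdot ADAPT$, for every $d\ge2$ (Theorem 1). This contains Theorem 2 of [6], which has the constant 12.

The idea is as follows. Give each component a weight $w_j=1$. Repeatedly append to the list the item minimizing $v_i/(w\cdot\mu(i))$, and multiply each $w_j$ by $1-\mu_j(i)/2$. The total weight $W$ controls both the risk and the price. The current list fails with probability at most $2W$, and an item that lowers $W$ by $\Delta$ costs at most $2\,ADAPT\cdot\Delta/W$. The expected cost is therefore at most

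$$2\,ADAPT\int_0^d\min\{2,1/u\}\,du=2(1+\ln 2d)\,ADAPT.$$

Section 2 carries this out, appending copies in batches to keep the running time polynomial. No linear program, rounding or derandomization is needed, and the only probabilistic inequalities used are Markov's and the union bound.

For Stochastic Set Cover without multiplicity, we give a short proof of the other upper bound of [6], a deterministic polynomial-time ordering with factor $d^2$ (Theorem 2). We then show that the gap is at most $14d$ (Theorem 3). The algorithm for this last bound is randomized and needs the size distributions to be listed explicitly. The proofs of the three theorems are independent.

### 1.3 Previous work

**Covering with multiplicity.** The proof in [6] bounds $ADAPT$ from below by a linear program over the mean truncated sizes. It scales and randomly rounds an optimal solution, applies a Chernoff bound, and appeals to pessimistic estimators for a deterministic algorithm. We know of no simpler proof in the literature. Our Lemma 2 is the dual form of their lower bound, and we prove it directly. We also keep their device of repeating a list that has failed.

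**Greedy algorithms.** Young [10] showed that randomized rounding can often be replaced by a multiplicative-weights rule that never solves the linear program. Our rule is of this kind, and its weights are the product estimators used there. Choosing the step length by the largest relevant coefficient follows Garg and Könemann [4]. Charging cost to relative progress comes from the analysis of greedy Set Cover [3]. What makes the present proof short is that the same weights bound the probability of paying for each item.

**Set Cover without multiplicity.** The gap was placed between $d/2$ and $d^2$ in [6], and conjectured there to be $\Theta(d)$. Agarwal, Assadi and Khanna [1] proved an upper bound linear in $d$ up to logarithmic factors in $d$, $n$ and the costs. Ghuge, Gupta and Nagarajan [5] proved $O(d\log d)$, the best bound known to us. Their greedy rule gives weight $1/|U|$ to each element of the random uncovered set $U$, and the rule in Theorem 3 gives weight $1/|U|^2$. We compare non-completion probabilities as in [5, 7], in the continuous form of [2]. The proof of Lemma 4 uses the amortization that Kleinberg, Waggoner and Weyl [9] applied to Pandora's problem.

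## 2 Stochastic Covering with multiplicity

We begin with the lower bound, which is not used in the proof of Theorem 1. The example is that of [6], with a small success probability in place of $1/2$.

**Lemma 1.** *For Stochastic Set Cover with multiplicity, the supremum of the adaptivity gap is at least $H_d=1+\frac12+\dots+\frac1d$.*

*Proof.* For $j=1,\dots,d$, let item $j$ have value 1 and size $e_j$ with probability $p$, and size 0 otherwise. Covering the components in turn gives $ADAPT\le d/p$. Suppose the first $t$ entries of a list contain $k_j$ copies of item $j$. By two applications of the AM–GM inequality, they are feasible with probability

$$\prod_j\bigl(1-(1-p)^{k_j}\bigr)\le y(t)^d,\qquad\text{where } y(t)=1-(1-p)^{t/d}.$$

Hence

$$NONADAPT\ge\int_0^\infty\bigl(1-y(t)^d\bigr)\,dt=\frac{d}{-\ln(1-p)}\int_0^1\frac{1-y^d}{1-y}\,dy=\frac{d\,H_d}{-\ln(1-p)}.$$

Let $p\to0$. ∎

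For the upper bound we need one fact about adaptive policies: whatever weights the components carry, some item is a good buy.

**Lemma 2.** *Let $h\in\mathbb R_+^d$ be nonzero, and let $i$ minimize $v_i/(h\cdot\mu(i))$ among the items with $h\cdot\mu(i)>0$. Then*

$$\frac{v_i}{h\cdot\mu(i)}\le\frac{ADAPT}{\sum_jh_j}.$$

*Proof.* Let $\lambda$ be the minimum, and let $A$ be the random collection of copies inserted by any policy. Each copy is chosen before its size is seen, and the truncated sizes in $A$ sum to at least 1 in every component. Therefore

$$\mathbf E\sum_{a\in A}v_a\ \ge\ \lambda\,\mathbf E\sum_{a\in A}h\cdot\mu(a)\ =\ \lambda\,\mathbf E\sum_{a\in A}h\cdot\tilde S(a)\ \ge\ \lambda\sum_jh_j.\qquad∎$$

**Theorem 1.** *For Stochastic Covering with multiplicity and any rational $\epsilon\in(0,\frac12]$,*

$$NONADAPT\le\frac{1+\ln(d/\epsilon)}{(1-\epsilon)^4}\,ADAPT.$$

*A non-adaptive policy meeting this bound can be computed deterministically, in time polynomial in the input size and $1/\epsilon$. For $\epsilon=1/10$ and $d\ge2$, the factor is less than $9\ln d$.*

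*Proof.* Put $\gamma=1-\epsilon$. Start with an empty list $L$ and weights $w_j=1$, and write $W=\sum_jw_j$. While $W>\epsilon^2$, perform the following round.

1. Call $j$ *heavy* if $w_j\ge\epsilon W/d$. Let $h_j=w_j$ for heavy $j$ and $h_j=0$ otherwise, so that $\sum_jh_j\ge\gamma W$.
2. Choose $i$ as in Lemma 2, and append to $L$ a batch of $k=\lceil\epsilon/\max_{j\text{ heavy}}\mu_j(i)\rceil$ copies of $i$.
3. Multiply each heavy weight $w_j$ by $1-\gamma^2k\mu_j(i)$.

The policy goes through $L$ repeatedly, with fresh copies, until it is done.

*Failure probability.* For heavy $j$, the number $\mu=\mu_j(i)$ satisfies $(k-1)\mu<\epsilon$. Hence $(1-\gamma\mu)^k\le1-k\gamma\mu+\binom k2\gamma^2\mu^2\le1-\gamma^2k\mu$. It follows that after every round, for every $j$,

$$w_j\ \ge\ \prod_{a\in L}\bigl(1-\gamma\mu_j(a)\bigr)\ =\ \mathbf E\prod_{a\in L}\bigl(1-\gamma\tilde S_j(a)\bigr).$$

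If $L$ does not cover $j$, the last product is at least $1-\gamma\sum_{a\in L}\tilde S_j(a)>\epsilon$. By Markov's inequality and the union bound,

$$\Pr[L\text{ fails}]\le W/\epsilon.\tag{1}$$

*Cost.* A round lowers $W$ by $\Delta=\gamma^2k\,h\cdot\mu(i)$. By Lemma 2, its batch costs

$$kv_i\le\gamma^{-3}ADAPT\cdot\Delta/W.$$

By (1), the first pass through $L$ reaches this batch with probability at most $\min\{1,W/\epsilon\}$. The intervals $(W-\Delta,W]$ of the different rounds are disjoint, so the expected cost of the first pass is at most

$$\frac{ADAPT}{\gamma^3}\sum_{\text{rounds}}\Delta\min\Bigl\{\frac1W,\frac1\epsilon\Bigr\}\le\frac{ADAPT}{\gamma^3}\int_0^d\min\Bigl\{\frac1u,\frac1\epsilon\Bigr\}\,du=\frac{1+\ln(d/\epsilon)}{\gamma^3}\,ADAPT.$$

The same bound holds for each later pass, given that it starts. By (1), the finished list fails with probability at most $\epsilon$. So the expected number of passes is at most $1/\gamma$, and the claimed inequality follows.

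*Running time.* In each round some heavy $j$ has $k\mu_j(i)\ge\epsilon$, so $\Delta\ge\gamma^2\epsilon^2W/d$. Thus there are $O(\epsilon^{-2}d\ln(d/\epsilon))$ rounds. Each one records a pair $(i,k)$ and multiplies the weights by rationals of polynomial length.

Finally, for $\epsilon=1/10$ the factor is below $1.53\ln d+5.04$, which is below $9\ln d$ when $d\ge2$. ∎

Taking $\epsilon=1/\lceil2+\ln d\rceil$ and comparing with Lemma 1 determines the leading constant.

**Corollary 1.** *With multiplicity, the worst-case adaptivity gap lies between $H_d$ and $\ln d+\ln\ln d+O(1)$ as $d\to\infty$.*

## 3 Stochastic Set Cover

From now on sizes are 0/1 vectors and each item can be used once. In particular, $\mu_j(i)$ is the probability that item $i$ covers $j$. We recall the example of [6].

**Lemma 3.** *The adaptivity gap can be $(d+1)/2$.*

*Proof.* One item is free and covers every component except a uniformly random $k$. For each $j$, an item of value 1 covers exactly $j$. Then $ADAPT=1$. A fixed ordering must reach the item for $k$, whose expected position among the $d$ paid items is $(d+1)/2$. ∎

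**A sorting rule.** For each $j$, let $\mathcal O_j$ list the items with $\mu_j(i)>0$ in increasing order of $r_j(i)=v_i/\mu_j(i)$. For $i$ in this list, let $p_j(i)=\prod_a(1-\mu_j(a))$, where $a$ runs over the predecessors of $i$ in $\mathcal O_j$. For other items let $p_j(i)=0$.

**Lemma 4.** *For each $j$, $\sum_iv_ip_j(i)\le ADAPT$.*

*Proof.* Let $R$ be the least $r_j(i)$ among the items of $\mathcal O_j$ that turn out to cover $j$. Then $\mathbf E[R]=\sum_{i\in\mathcal O_j}p_j(i)\mu_j(i)r_j(i)=\sum_iv_ip_j(i)$. The set $A$ inserted by any policy contains such an item, and the event $i\in A$ is independent of $S(i)$. Hence

$$\mathbf E\sum_{i\in A}v_i\ \ge\ \mathbf E\sum_{i\in A\cap\mathcal O_j}r_j(i)S_j(i)\ \ge\ \mathbf E[R].\qquad∎$$

**Theorem 2.** *For Stochastic Set Cover without multiplicity, inserting the items in decreasing order of $p(i)=\max_jp_j(i)$ has expected cost at most $d^2\cdot ADAPT$.*

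*Proof.* Fix $i$ and $j$. Let $a$ be the first item of $\mathcal O_j$ that does not precede $i$ in our ordering. The items preceding $i$ leave $j$ uncovered with probability at most $p_j(a)\le p(a)\le p(i)$. If there is no such $a$, this probability is 0. So $i$ is inserted with probability at most $d\,p(i)\le d\sum_jp_j(i)$. Multiply by $v_i$, sum over $i$ and apply Lemma 4. ∎

**A greedy rule with a linear bound.** For a fixed set $P$ of items, let $U$ be the random set of components that $P$ leaves uncovered. Define

$$f=\Pr[U\ne\emptyset],\qquad w_j=\mathbf E\Bigl[\frac{\mathbf 1_{j\in U}}{|U|^2}\Bigr],\qquad\rho=\max_{i\notin P}\frac{w\cdot\mu(i)}{v_i},$$

with $0/0=0$ in the definition of $w_j$. Our ordering starts with the items of value 0. After that, it always appends an item attaining $\rho$ for the set $P$ listed so far.

Let $C$ be the random cost of an optimal adaptive policy. The next lemma says that $\rho$ is large whenever $P$ is much more likely to fail than $C$ is to be large.

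**Lemma 5.** *Let $P$ be a proper subset of the items containing all those of value 0. For every $B>0$,*

$$f\le2\Pr[C>B]+d\rho B.$$

*Proof.* Run the optimal policy on the same item sizes that define $U$. Let $A$ be the set of items outside $P$ that it inserts without its total cost exceeding $B$. Let $G$ be the event that $U\neq\emptyset$ and $C\le B$. On $G$, the items of $A$ cover $U$. For $i\notin P$, the event $\{U\ne\emptyset,\ i\in A\}$ is independent of $S(i)$. Therefore

$$\mathbf E\Bigl[\mathbf 1_G\sum_{j\in U}w_j\Bigr]\le\mathbf E\Bigl[\mathbf 1_{U\ne\emptyset}\sum_{i\in A}w\cdot S(i)\Bigr]=\mathbf E\Bigl[\mathbf 1_{U\ne\emptyset}\sum_{i\in A}w\cdot\mu(i)\Bigr]\le f\rho B.$$

Almost surely $w_j>0$ for all $j\in U$, so the Cauchy–Schwarz inequality gives

$$\Pr[G]^2=\Bigl(\mathbf E\sum_{j\in U}\frac{\mathbf 1_G}{|U|}\Bigr)^2\le\mathbf E\Bigl[\sum_{j\in U}\frac1{|U|^2w_j}\Bigr]\cdot\mathbf E\Bigl[\mathbf 1_G\sum_{j\in U}w_j\Bigr]\le d\cdot f\rho B.$$

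Here each $j$ with $w_j>0$ contributes exactly 1 to the first factor. Thus $f-\Pr[C>B]\le\Pr[G]\le(f+d\rho B)/2$. ∎

**Theorem 3.** *For Stochastic Set Cover without multiplicity,*

$$NONADAPT\le14d\cdot ADAPT.$$

*If each distribution is given as a list of outcomes with rational probabilities, a randomized polynomial-time algorithm finds such an ordering with high probability.*

*Proof.* Number the items of positive value $1,\dots,m$ in the greedy order, and let $\tau_t=v_1+\dots+v_t$. Let $U_t,f_t,\rho_t$ refer to the set of all items listed before $t$. The expected cost of the ordering is $N=\sum_tv_tf_t$.

For $\tau\in(\tau_{t-1},\tau_t]$, Lemma 5 with $B=\tau/(4d)$ gives $f_t\le2\Pr[4dC>\tau]+\rho_t\tau_t/4$. Integrating over $\tau\in(0,\tau_m]$, we get

$$N\le8d\cdot ADAPT+\frac14\sum_t\rho_tv_t\tau_t.\tag{2}$$

To bound the sum, let $\Psi_t=\mathbf E\sum_{k=1}^{|U_t|}k^{-2}$ and $\Psi_{m+1}=0$. Since $\pi^2/6<5/3$, we have $\Psi_t\le\frac53f_t$. Each element of $U_t$ covered by item $t$ removes from this sum a term of size at least $|U_t|^{-2}$. As $S(t)$ is independent of $U_t$, this gives

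$$\Psi_t-\Psi_{t+1}\ge\sum_j\mathbf E\Bigl[\frac{\mathbf 1_{j\in U_t}}{|U_t|^2}\Bigr]\mu_j(t)=\rho_tv_t.\tag{3}$$

Summing by parts,

$$\sum_t\rho_tv_t\tau_t\le\sum_t(\Psi_t-\Psi_{t+1})\tau_t=\sum_t\Psi_tv_t\le\tfrac53N.$$

So (2) becomes $N\le8d\cdot ADAPT+\frac5{12}N$, and $N\le14d\cdot ADAPT$.

For the algorithm, it suffices to know each $w_j$ within 1%. The chosen item then loses a factor at most $1.01/0.99<36/35$ in (3). This replaces $\frac5{12}$ by $\frac37$ and still gives $14d$. To estimate $w_j$ we use conditional sampling, as in [8]:

$$w_j=\prod_{i\in P}(1-\mu_j(i))\cdot\mathbf E\bigl[|U|^{-2}\bigm|j\in U\bigr].$$

The product is known exactly. If it is nonzero, we can sample $U$ given $j\in U$ by drawing each $S(i)$, $i\in P$, independently subject to $S_j(i)=0$. The sampled quantity lies in $[d^{-2},1]$. By Chebyshev's inequality, polynomially many samples make all of the at most $nd$ estimates accurate with high probability. ∎

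## 4 Concluding remarks

The worst-case adaptivity gap is $(1+o(1))\ln d$ for Stochastic Covering with multiplicity, and $\Theta(d)$ for Stochastic Set Cover without it. We do not know whether an $O(d)$-approximate ordering for the latter can be found in deterministic polynomial time. General sizes without multiplicity are not treated here. As observed in [6], mean truncated sizes alone give no approximation guarantee in that case.
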